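# Ekeland's principle for Pareto minimizers without the domination hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-valued Ekeland principles for Pareto minimizers usually assume that the values of the objective map have the domination property. We determine the Banach spaces $Y$ in which this assumption can be deleted. It can be deleted for all closed normal cones if and only if $Y$ contains no copy of $C[0,\omega_1]$. It can be deleted for all closed pointed cones if and only if every subspace of $Y$ with a Markushevich basis is weakly Lindelöf determined. For all closed convex cones, the criterion is that every countably solvable system of continuous linear equations on $Y$ is solvable. Corson's property (C) implies this criterion. We prove the converse under the Proper Forcing Axiom and disprove it under $\diamondsuit$.

## 1. Introduction

Ekeland's variational principle [7] (briefly, EVP) produces a strict minimizer of a small perturbation of a lower semicontinuous, lower bounded function on a complete metric space. For a set-valued objective $f$ with values in a space ordered by a convex cone $D$, one also wants a Pareto minimum $\hat y$ of the value $f(\hat x)$ at that minimizer.

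Göpfert, Tammer and Zălinescu [10] obtained such points when $D$ admits a strictly positive functional. Without it, they obtained minimality for an auxiliary order. Bao and Mordukhovich [3] used a limiting monotonicity condition. Khanh and Quy [14] expressed this condition through two assumptions: $f$ is $D$-lower semicontinuous from above ($D$-lsca), and each $f(x)$ has the strict domination property. Qiu [17, Corollary 5.2] improved their theorem by means of a pre-order principle. In [17, Corollaries 5.3–5.5] he secured domination through compactness of the values or through conditions on bases of the cone. More general minimal element theorems were given by Hamel and Zălinescu [12].

The two assumptions are related. If $f$ is $D$-lsca, then every decreasing sequence in $f(x)$ has a lower bound in $f(x)$. If $D$ has a strictly positive functional, the Brézis–Browder principle [4] then yields domination. This covers closed pointed cones in separable Banach spaces, but not even the positive cone of $\ell_2(\omega_1)$. We therefore ask: *in which Banach spaces is the domination hypothesis superfluous?*

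Say that $D$ has *property (P)* if the EVP of [17, Corollary 5.2] holds for $D$ with no domination hypothesis (Definition 2.1). We prove the following for every real Banach space $Y$.

1. All closed normal cones in $Y$ have (P) if and only if $Y$ contains no isomorphic copy of $C[0,\omega_1]$.
2. All closed pointed convex cones in $Y$ have (P) if and only if every closed subspace with a Markushevich basis is weakly Lindelöf determined.
3. All closed convex cones in $Y$ have (P) if and only if $Y$ satisfies the following condition.

   **(L)** A system $\xi_i(y)=c_i$ $(i\in I)$, where $\xi_i\in Y^*$ and $c_i\in\mathbb R$, has a solution whenever each countable subsystem has one.

These three classes of spaces are distinct.

Condition (L) is the affine version of Corson's property (C) [5, 16]. The latter says that a family of closed convex sets has a common point whenever each countable subfamily has one. Thus (C) implies (L), and the domination hypothesis is superfluous in all reflexive spaces and all weakly compactly generated spaces. Our last result concerns the converse.

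4. Under the Proper Forcing Axiom (PFA), (L) is equivalent to (C). Under $\diamondsuit$, some Banach space has (L) but not (C).

Hence, if PFA is consistent, ZFC does not decide whether (C) characterizes the spaces in statement 3.

Talponen [18] studied the version of (L) for nested families of affine subspaces, and related weakenings of (C), in connection with long basic sequences. Martínez-Cervantes and Poveda [15] proved under PFA that (C) is equivalent to several formally stronger properties. Statement 4 goes in the other direction and extends their list (Remark 5.1).

Section 2 reduces (P) to the absence of decreasing $\omega_1$-sequences. Section 3 proves statements 1–3. Sections 4 and 5 prove the two parts of statement 4.

## 2. A pre-order principle and EVP for Pareto minimizers

Throughout, $Y$ is a real Banach space, $B^*$ is the closed unit ball of $Y^*$, and $D\subset Y$ is a closed convex cone with positive polar cone $D^+\subset Y^*$. We write $y'\le y$ if $y-y'\in D$, and $y'<y$ if moreover $y\not\le y'$. The set of Pareto minima of $B\subset Y$ is
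$$\operatorname{Min}B=\{y\in B:\ \text{no } y'\in B \text{ satisfies } y'<y\}.$$
The set $B$ has the *domination property* if each of its points lies above a point of $\operatorname{Min}B$. A *long chain* is a family $(w_\alpha)_{\alpha<\omega_1}$ with $w_\beta<w_\alpha$ for $\alpha<\beta$.

We often use two facts about $\omega_1$. A monotone real function on $\omega_1$ is eventually constant. If $r(\delta)<\delta$ for every countable limit ordinal $\delta$, then $r$ is constant on an uncountable set (the pressing down lemma). For set theory we refer to [13].

Let $(X,d)$ be a metric space, $f:X\to2^Y\setminus\{\emptyset\}$ a map, $H\subset D$ a nonempty convex set, and $(x_0,y_0)\in\operatorname{gr}f$. On $\operatorname{gr}f$ define
$$(x',y')\preceq(x,y)\iff y\in y'+d(x',x)H+D.$$
This is a quasi order, because $sH+tH\subset rH+D$ for $s,t\ge0$ and $0\le r\le s+t$. Put $S_0=\{(x,y):(x,y)\preceq(x_0,y_0)\}$, and consider the following conditions.

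**(H1)** For some $h_0\in H$, the set $H+D$ is $h_0$-closed: if $y+t_nh_0\in H+D$ and $t_n\downarrow0$, then $y\in H+D$.

**(H2)** $f$ is $D$-lsca: if $x_n\to x$, $y_n\in f(x_n)$ and $y_{n+1}\le y_n$ for all $n$, then some $y\in f(x)$ satisfies $y\le y_n$ for all $n$.

**(H3)** Some $\xi\in D^+$ satisfies $\inf\xi(H)>0$ and $\inf\{\xi(y):(x,y)\in S_0\}>-\infty$.

**(H4)** If $((x_n,y_n))$ is decreasing in $S_0$ and $(x_n)$ is Cauchy, then $(x_n)$ converges.

**Definition 2.1.** The cone $D$ has *property (P)* if, whenever (H1)–(H4) hold, there is $(\hat x,\hat y)\in\operatorname{gr}f$ such that

(a) $y_0\in\hat y+d(\hat x,x_0)H+D$ and $\hat y\in\operatorname{Min}f(\hat x)$;

(b) $\hat y\notin y+d(x,\hat x)H+D$ for all $(x,y)\in\operatorname{gr}f$ with $x\ne\hat x$.

For pointed $D$, this is the statement of [17, Corollary 5.2] with the domination hypothesis deleted.

The following pre-order principle is folklore; compare the countably orderable sets of Gajek and Zagrodny [9].

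**Lemma 2.1.** *Suppose that a quasi ordered set contains no strictly decreasing $\omega_1$-sequence and that each decreasing sequence in it has a lower bound. Then every element lies above a minimal element.*

**Proof.** If no element below $w_0$ is minimal, we can construct a strictly decreasing $\omega_1$-sequence starting at $w_0$. At a limit stage, take a lower bound of a cofinal sequence of earlier terms. ∎

**Theorem 2.1.** *The following are equivalent.*

(i) *$D$ has property (P).*

(ii) *All values of all $D$-lsca maps have the domination property.*

(iii) *$D$ admits no long chain.*

*If these fail, then (P) fails for a singleton $H$ and a constant map whose value is bounded, closed and convex.*

**Proof.** Assume (iii). Applying (H2) with a constant sequence $(x_n)$ and using Lemma 2.1, we obtain (ii).

To prove (i), put $\kappa=\inf\xi(H)$. If $(x',y')\preceq(x,y)$, then
$$y'\le y\quad\text{and}\quad\kappa\,d(x',x)\le\xi(y)-\xi(y').\tag{2.1}$$
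If also $y\le y'$, then $x=x'$ and $(x,y)\preceq(x',y')$. Hence the second coordinates of a strictly decreasing $\omega_1$-sequence in $S_0$ would form a long chain. So there is no such sequence.

Let $((x_n,y_n))$ be decreasing in $S_0$. By (2.1), (H3) and (H4), $x_n$ converges to some $x$. Take $y\in f(x)$ as in (H2). Fix $n$ and put $r=d(x,x_n)$. If $r=0$, then $(x,y)\preceq(x_n,y_n)$. If $r>0$ and $0<t<1$, choose $m>n$ with $d(x_m,x_n)\ge(1-t)r$. Then $y_n-y\in(1-t)rH+D$, so
$$(y_n-y)/r+th_0\in H+D.$$
By (H1), again $(x,y)\preceq(x_n,y_n)$.

Lemma 2.1 now gives a minimal element $(\hat x,\hat y)$ of $S_0$. If $(x,y)\preceq(\hat x,\hat y)$, then $\hat y\le y$ by minimality, and $x=\hat x$ by (2.1). This proves (a) and (b).

Conversely, let $(w_\alpha)$ be a long chain. Passing to an uncountable subsequence, we may assume that it is bounded. Put
$$B_\gamma=\overline{\operatorname{conv}}\{w_\alpha:\alpha\le\gamma\},\qquad B=\bigcup_{\gamma<\omega_1}B_\gamma .$$
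Every sequence in $B$ lies in one $B_\gamma$, and $w_{\gamma+1}<y$ for all $y\in B_\gamma$. Thus $B$ is bounded, closed and convex, the map $f\equiv B$ is $D$-lsca, and $\operatorname{Min}B=\emptyset$. Take any complete $X$, $H=\{w_0-w_1\}$, and $\xi\in D^+$ with $\xi(w_0-w_1)>0$. Then (H1)–(H4) hold, but (a) is impossible. Thus (i) and (ii) both fail. ∎

## 3. Spaces in which the domination hypothesis is superfluous

From now on, closures in $Y^*$ refer to the weak\* topology. A subset of $Y^*$ is *total* if it separates the points of $Y$. It is *countably closed* if it contains the closure of each of its countable subsets. A system $\xi_i(y)=c_i$ is *total* if $\{\xi_i\}$ is total. It is *defective* if it has no solution although each countable subsystem has one.

A *Markushevich basis* (M-basis) of a Banach space $Z$ is a biorthogonal system $(z_i,z_i^*)$ such that $\{z_i\}$ is linearly dense and $\{z_i^*\}$ is total. We use the following characterization [11, Chapter 5]. Given any M-basis of $Z$, the space $Z$ is weakly Lindelöf determined (WLD) if and only if $\{i:\xi(z_i)\ne0\}$ is countable for every $\xi\in Z^*$.

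**Lemma 3.1.** *Let $E\subset Y^*$ be a countably closed linear subspace which is not closed. Then there is $\xi\in\overline{E\cap B^*}\setminus E$, and it has the following properties.*

(a) *On each countable subset of $Y$, $\xi$ agrees with some element of $E\cap B^*$.*

(b) *For each countable $M\subset E$, there is $w\in Y$ with $\xi(w)=1$ and $e(w)=0$ for all $e\in M$.*

**Proof.** The Krein–Šmulian theorem gives $\xi$. For (a), take a sequence in $E\cap B^*$ converging to $\xi$ on the given set, and pass to a cluster point. For (b), the closed span of $M$ is the closure of its rational span. It therefore lies in $E$, and we can separate $\xi$ from it. ∎

**Theorem 3.1.** *The following are equivalent.*

(i) *Some closed pointed convex cone in $Y$ fails (P).*

(ii) *There is a total defective system on $Y$.*

(iii) *$Y^*$ has a total, countably closed linear subspace $E\ne Y^*$.*

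(iv) *Some closed subspace of $Y$ has an M-basis and is not WLD.*

**Proof.** (i)⇒(ii). Let $(w_\alpha)$ be a long chain for a closed pointed cone $D$. For $\xi\in D^+$, let $c_\xi$ be the eventual value of $\xi(w_\alpha)$. The system $\xi(y)=c_\xi$ $(\xi\in D^+)$ is total, and each countable subsystem is solved by some $w_\alpha$.

Suppose that $y$ solves the whole system. Choose $\xi_\alpha\in D^+\cap B^*$ with $\xi_\alpha(w_\alpha-w_{\alpha+1})>0$. Uncountably many of these numbers exceed a fixed $\varepsilon>0$. Since $\xi_\alpha(y)\le\xi_\alpha(w_{\alpha+1})$, the decreasing compact sets
$$\{\xi\in D^+\cap B^*:\ \xi(w_\alpha-y)\ge\varepsilon\}$$
are all nonempty. A common point $\xi$ satisfies $c_\xi-\xi(y)\ge\varepsilon$, a contradiction.

(ii)⇒(iii). Let $E$ consist of the functionals which vanish on the solution set of some countable subsystem. This is a countably closed subspace. Some $c_k$ is nonzero, since $0$ is not a solution. Then $\xi_k\notin E$, while $c_k\xi_i-c_i\xi_k\in E$ for all $i$.

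If $E$ vanishes at $y$, it follows that $\xi_i(y)=tc_i$ for all $i$, where $t=\xi_k(y)/c_k$. As $y/t$ cannot be a solution, $t=0$. Hence $y=0$, and $E$ is total.

(iii)⇒(i) and (iv). We use Mazur's construction of basic sequences, for a weaker norm. Since $E$ is dense, it is not closed. Take $\xi$ from Lemma 3.1 and put
$$|y|=\sup\{|e(y)|:e\in E\cap B^*\}.$$
This is a norm, and $|\xi(y)|\le|y|\le\|y\|$.

Choose increasing countable sets $M_\alpha\subset E\cap B^*$ and vectors $w_\alpha$ recursively. First take $M_\alpha$ so that $|z|=\sup_{e\in M_\alpha}|e(z)|$ on the separable space $\operatorname{span}\{w_\beta:\beta<\alpha\}$. Then take $w_\alpha$ annihilated by $M_\alpha$, with $\xi(w_\alpha)=1$. For every finitely supported family $(t_\beta)$ we obtain
$$\Big|\sum_{\beta<\alpha}t_\beta w_\beta\Big|\le\Big|\sum_{\beta<\omega_1}t_\beta w_\beta\Big|.$$

Let $Z$ be the closed span of the $w_\alpha$ in $Y$, and let $\hat Z$ be the completion of $(Z,|\cdot|)$. The partial sum projections extend to contractions $P_\alpha$ of $\hat Z$ for $\alpha\le\omega_1$. We have $P_0=0$, $P_{\omega_1}=\mathrm{Id}$, and $P_\alpha z=\lim_{\beta\uparrow\alpha}P_\beta z$ for limit $\alpha$.

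Extend $\xi|_Z$ to $\hat Z$ by continuity, and put $\eta_\alpha=\xi\circ P_\alpha$ and $w_\alpha^*=\eta_{\alpha+1}-\eta_\alpha$. Then
$$(P_{\alpha+1}-P_\alpha)z=w_\alpha^*(z)w_\alpha.$$
By transfinite induction, the $w_\alpha^*$ separate the points of $\hat Z$, hence those of $Z$. So $(w_\alpha,w_\alpha^*)$ is an M-basis of $Z$. Since $\xi(w_\alpha)=1$ for all $\alpha$, we have (iv).

Moreover,
$$D=\{z\in Z:\eta_\gamma(z)\ge0\ \text{ for all }\gamma<\omega_1\}$$
is a closed pointed convex cone. For $\alpha<\beta$, the number $\eta_\gamma(w_\alpha-w_\beta)$ is $1$ if $\alpha<\gamma\le\beta$ and $0$ otherwise. Thus $(w_\alpha)$ is a long chain, and (i) holds.

(iv)⇒(ii). Let $(z_i,z_i^*)$ be an M-basis of $Z\subset Y$, and let $\xi\in Z^*$ be nonzero at uncountably many $z_i$. Extend these functionals to $Y$. The system
$$\zeta(y)=0\ \ (\zeta\in Z^\perp),\qquad z_i^*(y)=0\ \ (\text{all } i),\qquad\xi(y)=1$$
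is total and has no solution. Each countable subsystem is solved by a multiple of some $z_i$. ∎

**Theorem 3.2.** *The following are equivalent.*

(i) *Every closed convex cone in $Y$ has (P).*

(ii) *$Y$ satisfies (L).*

(iii) *Every countably closed linear subspace of $Y^*$ is closed.*

**Proof.** Let $N$ be a closed subspace of $Y$. Closed convex cones with $D\cap(-D)=N$ correspond to closed pointed cones in $Y/N$, and long chains correspond to long chains. Systems with $\bigcap_i\ker\xi_i=N$ correspond to total systems on $Y/N$. Subspaces of $Y^*$ with closure $N^\perp$ are the total subspaces of $(Y/N)^*=N^\perp$. Now apply Theorem 3.1 to every quotient $Y/N$. ∎

**Corollary 3.1.** *If $Y$ has property (C), in particular if $Y$ is reflexive or weakly compactly generated, then every closed convex cone in $Y$ has (P).*

For closed cones in these spaces, the assumptions on bases of $D$ and on closedness or completeness of the values in [17, Corollaries 5.4 and 5.5] can therefore be replaced by pointedness of $D$.

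Recall that $D$ is *normal* if there is $\kappa$ such that $-z\le y\le z$ implies $\|y\|\le\kappa\|z\|$.

**Theorem 3.3.** *Every closed normal cone in $Y$ has (P) if and only if $Y$ contains no isomorphic copy of $C[0,\omega_1]$.*

**Proof.** The positive cone of $C[0,\omega_1]$ is normal and has the long chain $(-1_{[0,\alpha]})$. This proves necessity.

Conversely, let $(w_\alpha)$ be a long chain for a closed normal cone. After passing to a subsequence, there are $M,\varepsilon>0$ and $\xi_\alpha\in D^+\cap B^*$ with
$$\|w_\alpha\|\le M,\qquad\xi_\alpha(w_\alpha-w_{\alpha+1})\ge\varepsilon.$$
For limit $\alpha$, choose $r(\alpha)<\alpha$ such that $\xi_\alpha(w_{r(\alpha)}-w_\beta)\le\varepsilon/2$ for $r(\alpha)\le\beta<\alpha$. By pressing down, $r(\alpha)$ has a constant value $r$ on an uncountable set $S$. Choose $\alpha_i\in S$ and $\gamma_i>\alpha_i$ for $i<\omega_1$ so that $\gamma_j<\alpha_i$ for $j<i$, and so that $\xi_{\alpha_i}(w_\beta)$ is constant for $\beta\ge\gamma_i$.

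Define a linear map $T$ on the span of the functions $1_{[0,i]}$ by $T1_{[0,i]}=w_r-w_{\gamma_i}$. Let $g$ take the values $t_1,\dots,t_n$ on $[0,i_1],(i_1,i_2],\dots,(i_{n-1},i_n]$ and vanish elsewhere, with $\max|t_l|=1$. Then
$$Tg=\sum_lt_lz_l,\qquad z_l=w_{\gamma_{i_{l-1}}}-w_{\gamma_{i_l}}\in D,$$
where $\gamma_{i_0}$ means $r$. Normality gives $\|Tg\|\le\kappa\|\sum_lz_l\|\le2\kappa M$.

Choose $k$ with $|t_k|=1$ and put $\xi=\xi_{\alpha_{i_k}}$. Then
$$\xi(z_k)\ge\varepsilon,\qquad\sum_{l<k}\xi(z_l)\le\varepsilon/2,\qquad\xi(z_l)=0\ \ (l>k).$$
Hence $\|Tg\|\ge\varepsilon/2$. So $T$ extends to an isomorphic embedding of $C_0[0,\omega_1)$. This space is a hyperplane of $C[0,\omega_1]$ and contains a complemented copy of $c_0$. It is therefore isomorphic to $C[0,\omega_1]$. ∎

The next two examples separate the three classes.

**Example 3.1.** The space $\ell_1(\omega_1)$ contains no copy of $c_0$, so all its closed normal cones have (P). Its unit vector basis is an M-basis on which the summing functional never vanishes. Hence some closed pointed cone in it fails (P).

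**Example 3.2.** We use the construction of Franklin and Rajagopalan [8]. Take infinite sets $A_\alpha\subset\mathbb N$ $(\alpha<\omega_1)$ such that $A_\alpha\setminus A_\beta$ is finite and $A_\beta\setminus A_\alpha$ is infinite for $\alpha<\beta$. Let $Y$ be the closed span in $\ell_\infty$ of $c_0$ and the $1_{A_\alpha}$. The map $1_{A_\alpha}\mapsto1_{[0,\alpha]}$ identifies $Y/c_0$ with $C_0[0,\omega_1)$, so $Y$ fails (L). We show that all closed pointed cones in $Y$ have (P).

Let $\varepsilon_\delta\in Y^*$ be evaluation at $\delta$ on this quotient. Suppose that $E\ne Y^*$ is a total, countably closed subspace, and take $\xi$ from Lemma 3.1. We claim that
$$\varepsilon_\delta\in(E+\mathbb R\xi)\setminus E\quad\text{for all }\delta\text{ in a closed unbounded set}.\tag{3.1}$$

Choose $e_\beta\in E\cap B^*$ agreeing with $\xi$ on $c_0$ and on all $1_{A_\alpha}$ with $\alpha\le\beta$. Then $\zeta_\beta=\xi-e_\beta$ is a countably supported measure on $(\beta,\omega_1)$ of norm at most $2$. Take $m\in\mathbb R$ such that each neighbourhood of $m$ contains the total masses of uncountably many $\zeta_\beta$. For all $\delta$ in a closed unbounded set, there are $\beta_n\uparrow\delta$ such that $\zeta_{\beta_n}$ is supported in $(\beta_n,\delta)$ and its mass tends to $m$. Then $\zeta_{\beta_n}\to m\varepsilon_\delta$, so $\xi-m\varepsilon_\delta\in E$. Since $\xi\notin E$, we have $m\neq0$, and (3.1) follows.

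The subspace $E'=E+\mathbb R\xi$ is also total and countably closed. If $E'\ne Y^*$, then (3.1) for $E'$ contradicts (3.1) for $E$. Hence each coordinate functional of $\ell_\infty$ has the form $e_n+t_n\xi$ on $Y$, with $e_n\in E$. The common kernel of these $e_n$ has dimension at most one. Adding one more element of $E$, we obtain a countable total subset of $E$. This forces $E=Y^*$, a contradiction.

## 4. Property (C) under the Proper Forcing Axiom

The *variation* of a real function $g$ on a set of ordinals is the supremum of the sums $\sum_k|g(\beta_k)-g(\beta_{k-1})|$ over finite increasing sequences in that set. The following lemma, proved in ZFC, turns inequalities into equations.

**Lemma 4.1.** *Let $\zeta_\beta\in Y^*$ for $\beta<\omega_1$, and let $V\subset Y$ be bounded. Suppose that*

(a) *for each $v\in V$, the function $\beta\mapsto\zeta_\beta(v)$ is eventually zero and has finite variation;*

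(b) *for each $\delta<\omega_1$, some $v\in V$ satisfies $\zeta_\beta(v)\ge1$ for all $\beta<\delta$.*

*Then $Y$ fails (L).*

**Proof.** For limit $\delta$, take $v$ from (b) and divide it by $\lim_{\beta\uparrow\delta}\zeta_\beta(v)$, which exists and is at least $1$. The resulting vectors $y_\delta$ form a bounded set. There is $r(\delta)<\delta$ such that $\beta\mapsto\zeta_\beta(y_\delta)$ has variation at most $1/4$ on $[r(\delta),\delta)$. Its values there are within $1/4$ of $1$. By pressing down, $r$ is constant on an uncountable set $S$.

For $i<\omega_1$, choose $\delta_i\in S$ and $\beta_i\ge\delta_i$ so that $\beta_j<\delta_i$ for $j<i$, and $\zeta_\beta(y_{\delta_i})=0$ for $\beta\ge\beta_i$. For $y\in Y$, define a function $Ty$ on $\omega_1$ by $Ty(j)=\zeta_{\beta_j}(y)$. For $i>0$, the function
$$g_i=1_{[0,i)}-Ty_{\delta_i}$$
is eventually zero and has variation at most $1/2$.

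Put $\Lambda=\omega_1\setminus\{0\}$. For $t\in\ell_1(\Lambda)$ define
$$Jt=\sum_it_i1_{[0,i)},\qquad Qt=\sum_it_iy_{\delta_i}.$$
Every eventually zero function $g$ of finite variation equals $Jt$, with $\|t\|_1$ at most the variation of $g$. Indeed, take $t_i=g(i-)-g(i)$, where $g(i-)$ is the preceding value or the left limit. Then $g-Jt$ is constant by transfinite induction, and it is eventually zero.

Let $(\mathbf e_i)$ be the unit vector basis of $\ell_1(\Lambda)$. We obtain an operator $R$ on $\ell_1(\Lambda)$ with $\|R\|\le1/2$ and $JR\mathbf e_i=g_i$. Thus $TQ=J(\mathrm{Id}-R)$. The vectors
$$w_i=Q(\mathrm{Id}-R)^{-1}\mathbf e_i$$
satisfy $Tw_i=1_{[0,i)}$. They form a long chain for the closed convex cone $\{y:Ty\le0\}$. Now apply Theorems 2.1 and 3.2. ∎

We use Pol's theorem [16]: *$Y$ has (C) if and only if, for every $A\subset B^*$, each point of $\overline A$ lies in the closed convex hull of a countable subset of $A$.*

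PFA asserts that for every proper poset and every family of $\aleph_1$ dense subsets, some filter meets them all. Below we use Todorcevic's method of elementary submodels as side conditions [19]. Choosing points by means of a maximal filter is familiar from work on the Moore–Mrówka problem; see [2]. Our poset adds a bound on variation to this scheme.

**Theorem 4.1 (PFA).** *A Banach space satisfies (L) if and only if it has property (C).*

**Proof.** Suppose that $Y$ fails (C). We produce the data of Lemma 4.1.

*Step 1: a triangular system.* Take $A$ and $\xi\in\overline A$ violating Pol's condition. Let $C$ be the union of the sets $\overline{\operatorname{conv}}M-\xi$ over countable $M\subset A$. Then $C$ is bounded, convex and countably closed, and $0\in\overline C\setminus C$.

As in Lemma 3.1(a), each countable subset of $Y$ is annihilated by an element of $C$. By separation, for each countable $M\subset C$ there is $v\in Y$ with $\zeta(v)\ge1$ for all $\zeta\in M$. Recursion gives $\xi_\alpha\in C$ and $v_\alpha\in Y$ with
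$$\xi_\beta(v_\alpha)\ge1\ \ (\beta\le\alpha),\qquad\xi_\beta(v_\alpha)=0\ \ (\beta>\alpha).$$
Passing to a subsequence, assume that $V=\{v_\alpha:\alpha<\omega_1\}$ is bounded. Put
$$K=\bigcup_{\alpha<\omega_1}\overline{\{\xi_\beta:\beta\le\alpha\}},\qquad K_\alpha=\{\zeta\in K:\zeta(v_\gamma)=0\ \text{ for all }\gamma<\alpha\}.$$
These sets are nonempty and countably closed. Condition (b) of Lemma 4.1 holds for every $\omega_1$-sequence in $K$.

*Step 2: functionals attached to models.* Extend $\{K_\alpha\}$ to a maximal family $\mathcal F$ of countably closed subsets of $K$ with the finite intersection property. Call $A\subset K$ *large* if it meets every member of $\mathcal F$.

Fix a sufficiently large regular cardinal $\theta$. By a *model* we mean a countable elementary submodel of $H_\theta$ containing $Y$, $K$, $(v_\alpha)$ and $\mathcal F$. For each model $N$, use compactness to choose
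$$\zeta_N\in\bigcap_{F\in\mathcal F\cap N}\overline{F\cap N}.$$
Then $\zeta_N$ belongs to every $F\in\mathcal F\cap N$. In particular,
$$\zeta_N\in K,\qquad\zeta_N(v_\alpha)=0\quad(\alpha\in N\cap\omega_1).\tag{4.1}$$
For $A\subset K$ with $A\in N$, we have
$$\zeta_N\in A\ \Longrightarrow\ A\text{ is large}\ \Longrightarrow\ \zeta_N\in\overline{A\cap N}.\tag{4.2}$$

Indeed, if $A$ is not large, then by elementarity it misses a member of $\mathcal F\cap N$. If $A$ is large, let $A'$ be the union of the closures of its countable subsets. Then $A'$ is large and countably closed, so $A'\in\mathcal F\cap N$ by maximality. Elementarity gives $A'\cap N\subset\overline{A\cap N}$, which proves (4.2).

*Step 3: the poset.* A condition $p$ consists of a finite set of models $N_1,\dots,N_m$ and a finite partial function $b_p:\omega_1\to\mathbb N$. We require that $N_i,\zeta_{N_i}\in N_{i+1}$ for $i<m$. We also require that, for each $\alpha\in\operatorname{dom}b_p$, the sequence
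$$\zeta_{N_1}(v_\alpha),\ \dots,\ \zeta_{N_m}(v_\alpha),\ 0\tag{4.3}$$
has variation strictly less than $b_p(\alpha)$. Conditions are ordered by reverse inclusion in both coordinates. We show that this poset $\mathbb P$ is proper.

Let $M$ be a countable elementary submodel of a much larger $H_\lambda$, containing all these objects. Let $p\in\mathbb P\cap M$ and $N=M\cap H_\theta$. By (4.1), adding $N$ to $p$ gives a condition $q$. Let $\mathcal O\in M$ be dense and open, and let $r\in\mathcal O$ extend $q$. It suffices to find $r'\in\mathcal O\cap M$ compatible with $r$.

Let $\bar r\in\mathbb P\cap M$ consist of the models of $r$ below $N$ and the restriction of $b_r$ to $N$. List the remaining models of $r$ as $N=N_1,\dots,N_m$. Let $T_m\subset K^m$ be the set of all tuples $(\zeta_{N'_1},\dots,\zeta_{N'_m})$ for which some $r'\in\mathcal O$ extends $\bar r$ and has as its models those of $\bar r$ followed by $N'_1,\dots,N'_m$. Define successively
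$$T_{i-1}=\big\{t\in K^{i-1}:\ \{\zeta:(t,\zeta)\in T_i\}\text{ is large}\big\}.$$

All the $T_i$ belong to $N$. The tuple $(\zeta_{N_1},\dots,\zeta_{N_m})$ lies in $T_m$, and $(\zeta_{N_1},\dots,\zeta_{N_{i-1}})$ belongs to $N_i$. Downward induction, using the first implication of (4.2) in $N_i$, shows that $(\zeta_{N_1},\dots,\zeta_{N_i})\in T_i$ for all $i\geq0$.

Choose $\varepsilon>0$ so that each variation inequality for $r$ holds with a margin greater than $2m\varepsilon$. Put
$$W=\{\zeta:\ |\zeta(v_\alpha)-\zeta_N(v_\alpha)|<\varepsilon\ \text{ for all }\alpha\in\operatorname{dom}b_r\}.$$
By the second implication of (4.2), we can choose $\zeta'_1,\dots,\zeta'_m\in W\cap N$ in turn, with $(\zeta'_1,\dots,\zeta'_i)\in T_i$ for each $i$. Take a witness $r'\in\mathcal O\cap M$ for this tuple.

We check that the union of $r$ and $r'$ is a condition. Its models are those of $r'$ followed by $N_1,\dots,N_m$. Also $b_r\cup b_{r'}$ is a function, since $b_{r'}$ extends $b_{\bar r}$ and has domain contained in $N$. For $\alpha\in\operatorname{dom}b_{r'}$, we have only appended zeros to the sequence (4.3) of $r'$. For $\alpha\in\operatorname{dom}b_r$, we have inserted into the sequence of $r$, just before $\zeta_N(v_\alpha)$, exactly $m$ terms within $\varepsilon$ of that value. This increases the variation by at most $2m\varepsilon$. Thus $\mathbb P$ is proper.

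*Step 4: applying PFA.* For each $\alpha<\omega_1$, consider the conditions $p$ such that $\alpha\in\operatorname{dom}b_p$ and $\alpha$ belongs to a model of $p$. They form a dense set: add a model on top, and then choose $b_p(\alpha)$ large if it is not yet defined. Take a filter meeting all these sets.

Its models are linearly ordered by membership, and their intersections with $\omega_1$ increase strictly and are unbounded. Enumerate them increasingly as $(N_\beta)_{\beta<\omega_1}$. By (4.1) and the bounds $b_p(\alpha)$, the functionals $\zeta_{N_\beta}$ satisfy condition (a) of Lemma 4.1. Condition (b) was checked in Step 1. Hence $Y$ fails (L). ∎

## 5. A counterexample under $\diamondsuit$

**Theorem 5.1 ($\diamondsuit$).** *There is a Banach space without property (C) in which every closed convex cone has (P).*

The space is a twisted variant of a long James space; compare [6]. We first describe a family of spaces, and then use $\diamondsuit$ to select one.

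For a real function $g$ on a well-ordered set, put
$$V_n(g)=\sup_{\beta_0\le\dots\le\beta_n}\sum_{k=1}^n|g(\beta_k)-g(\beta_{k-1})|,\qquad\|g\|=\sup_{n\ge1}n^{-1/2}V_n(g).$$
For bounded functions,
$$V_n(gh)\le\|g\|_\infty V_n(h)+\|h\|_\infty V_n(g).\tag{5.1}$$
Call $g$ *small* if $V_n(g)=o(\sqrt n)$. Smallness is preserved by sums and products, and by reciprocals of functions bounded away from zero. A sequence remains small if finitely many terms are changed.

Let $\mathcal B$ be the Banach space of countably supported functions on $\omega_1$ with finite norm. In $\mathcal B$ we have $\|g\|_\infty\le V_1(g)\le\|g\|$, so multiplication is continuous. An *interval* will mean a set $[0,\beta]$ or $(\alpha,\beta]$ with $\beta<\omega_1$. A *step function* is a linear combination of indicators of intervals. Let $\mathcal A$ be the closure of the step functions in $\mathcal B$. Its elements are continuous and small.

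We shall choose sets $U_k^\delta\subset[0,\delta]$, for $\delta<\omega_1$ and $k\ge1$, with the following properties.

**(U1)** $U_k^\delta$ is a union of at most $4^k$ intervals. For each $\delta$, it is empty for infinitely many $k$.

**(U2)** If $\gamma<\delta$, then $U_k^\delta\cap[0,\gamma]=U_k^\gamma$ for all but finitely many $k$.

Given such sets, define
$$\psi_\delta=\sum_k2^{-k}1_{U_k^\delta},\qquad u_\delta=1_{[0,\delta]}\exp(\psi_\delta),\qquad u_\delta^-=1_{[0,\delta]}\exp(-\psi_\delta).$$
We have $0\le\psi_\delta\le1$ and
$$V_n(\psi_\delta)\le\sum_k2^{-k}\min(n,2\cdot4^k)\le6\sqrt n.$$
Hence $u_\delta,u_\delta^-\in\mathcal B$. By (U2), $u_\delta u_\gamma^-$ is a step function which is positive on $[0,\gamma]$ whenever $\gamma\le\delta$. Therefore the spaces
$$G_\delta=\{u_\delta s:\ s\text{ is a step function}\}$$
increase with $\delta$, and $G_\gamma$ consists of the elements of $G_\delta$ supported in $[0,\gamma]$. By induction, $\{u_\gamma:\gamma\le\delta\}$ is a Hamel basis of $G_\delta$: subtracting a multiple of $u_\delta$ makes a given element vanish near $\delta$.

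Put $G=\bigcup_\delta G_\delta$, and let $Y$ be its closure in $\mathcal B$. For $g\in Y$ and $\delta<\omega_1$,
$$g1_{[0,\delta]}=u_\delta a\in\overline{G_\delta},\qquad\text{where }a=gu_\delta^-\in\mathcal A.\tag{5.2}$$

The space $Y$ fails (C). Indeed, any countably many of the half-spaces $\{g\in Y:g(\beta)\ge1\}$ contain a common $u_\delta$, but no countably supported function lies in all of them.

**Lemma 5.1.** *For each $\zeta\in Y^*$ there are $\gamma<\omega_1$ and a nonnegative sequence $c\in\ell_1$ such that, for all $g\in Y$, we have $\zeta(g)=\zeta(g1_{[0,\gamma]})$ and*
$$|\zeta(g)|\le\sum_nc_nn^{-1/2}V_n(g).\tag{5.3}$$

**Proof.** If no such $\gamma$ exists, there are uncountably many unit vectors of $G$, supported in successive intervals, on which $\zeta$ is positive. Infinitely many of them, say $g_1,g_2,\dots$, satisfy $\zeta(g_i)\ge\varepsilon$ for a fixed $\varepsilon>0$.

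Given $\beta_0\le\dots\le\beta_n$, suppose that $n_i$ of these points lie in the interval supporting $g_i$. The absolute increments of $g_i$ along the sequence have sum at most $\sqrt{2n_i}$. By the Cauchy–Schwarz inequality, $\|g_1+\dots+g_m\|\le2\sqrt m$. This contradicts $\zeta(g_1+\dots+g_m)\ge m\varepsilon$ for large $m$.

The space $\mathcal S$ of step functions embeds diagonally and isometrically into the $c_0$-sum of the normed spaces $(\mathcal S,n^{-1/2}V_n)$. The Hahn–Banach theorem therefore gives a nonnegative $c'\in\ell_1$ with
$$|\zeta(u_\gamma s)|\le\sum_nc'_nn^{-1/2}V_n(s)\qquad(s\in\mathcal S).$$
For $g\in G$, take $s=gu_\gamma^-$. By (5.1), $V_n(s)\le V_n(g)+\sqrt n\,\|u_\gamma^-\|V_1(g)$. Increasing $c'_1$ gives (5.3) on $G$, and hence on $Y$. ∎

Suppose that $\delta$ is a limit ordinal and that the sets $U_k^\gamma$ have been chosen for $\gamma<\delta$. Put $G_{<\delta}=\bigcup_{\gamma<\delta}G_\gamma$.

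A *test at $\delta$* consists of ordinals $\delta_0<\delta_1<\cdots$ with supremum $\delta$ and linear functionals $\zeta_j$ $(j\ge1)$ on $G_{<\delta}$, subject to two requirements:

- $\zeta_j(g)=\zeta_j(g1_{I_j})$, where $I_j=(\delta_{j-1},\delta_j]$;
- all the $\zeta_j$ satisfy (5.3) with the same $c$.

Such functionals extend to $\overline{G_{<\delta}}$ with the same properties.

**Lemma 5.2.** *Given a test at $\delta$, we can choose the sets $U_k^\delta$ so that (U1) and (U2) hold and no $a\in\mathcal A$ satisfies $\zeta_j(u_\delta a1_{I_j})=1$ for all $j$.*

**Proof.** We construct two candidates. Choose integers $k_1<l_1<l'_1<k_2<l_2<l'_2<\cdots$ such that
$$U_k^{\delta_j}\cap[0,\delta_i]=U_k^{\delta_i}\quad(i<j,\ k\ge k_j),\qquad U_{l_j}^{\delta_j}=U_{l'_j}^{\delta_j}=\emptyset.$$
For the first candidate, put $U_k^\delta=U_k^{\delta_j}$ when $k_j\le k<k_{j+1}$, and $U_k^\delta=\emptyset$ when $k<k_1$. Then (U1) and (U2) hold.

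For the second, choose successive disjoint blocks $J_j$ of $2\cdot4^{l_j}$ consecutive positive integers. Replace the empty set $U_{l_j}^\delta$ by the union of the $I_i$ with $i\in J_j$ even. Condition (U1) persists. So does (U2), since only finitely many of the new sets meet any $[0,\gamma]$ with $\gamma<\delta$.

On $I_i$, the second candidate for $u_\delta$ is $\exp(t_i)$ times the first. Here $t_i=2^{-l_j}$ for even $i\in J_j$, and $t_i=0$ otherwise. For $n=2\cdot4^{l_j}-1$ we have
$$V_n(\exp t)\ge n2^{-l_j}\ge\sqrt n.$$
Thus the sequence $\exp t$ is not small.

Call a sequence *tame* if it is small and has a nonzero limit. The quotient of two tame sequences, defined from some index on, is small. Hence for one of the two candidates $u=u_\delta$, the sequence
$$b_j=\zeta_j(u1_{I_j})$$
is not tame. Choose that candidate. By (5.3), $(b_j)$ is bounded.

Suppose that $a\in\mathcal A$ satisfies $\zeta_j(ua1_{I_j})=1$ for all $j$. Put $a_j=(a-a(\delta_j))1_{I_j}$ and $r_j=\zeta_j(ua_j)$. Then
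$$1=a(\delta_j)b_j+r_j.\tag{5.4}$$
Write $V_n^j=V_n(a|_{I_j})$. We have $\|a_j\|_\infty\le V_1^j$ and $V_n(a_j)\le3V_n^j$. By (5.1) and (5.3), there is a nonnegative $c'\in\ell_1$, independent of $j$, such that
$$|r_j|\le\sum_nc'_nn^{-1/2}V_n^j.$$
Here $n^{-1/2}V_n^j\le\|a\|$, and $V_n^j\to0$ as $j\to\infty$ because $a$ is continuous at $\delta$. Dominated convergence gives $r_j\to0$.

If $F$ is a set of at most $m$ indices, concatenation of sequences gives $\sum_{j\in F}V_n^j\le V_{2nm}(a)$. Consequently,
$$m^{-1/2}\sum_{j\in F}|r_j|\le\sum_nc'_n(nm)^{-1/2}V_{2nm}(a).$$
As $a$ is small, the right side tends to $0$ as $m\to\infty$, again by dominated convergence. Since $V_{m-1}((r_j))\le2\sup_F\sum_{j\in F}|r_j|$, the sequence $(r_j)$ is small.

The sequence $(a(\delta_j))$ is small and tends to $a(\delta)$. By (5.4) and the boundedness of $(b_j)$, this limit is nonzero. Thus $b_j=(1-r_j)/a(\delta_j)$ for large $j$, and $(b_j)$ is tame. This is a contradiction. ∎

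**Proof of Theorem 5.1.** By $\diamondsuit$, with reals coded as subsets of $\omega$, there are functions $\phi_\delta:\delta\times\delta\to\mathbb R$ with the following property. For every $\phi:\omega_1\times\omega_1\to\mathbb R$, the set of $\delta$ with $\phi|_{\delta\times\delta}=\phi_\delta$ is stationary.

Put $U_k^0=\emptyset$ and $U_k^{\delta+1}=U_k^\delta$. At a limit stage $\delta$, each $\beta<\delta$ defines a linear functional $u_\gamma\mapsto\phi_\delta(\beta,\gamma)$ on $G_{<\delta}$. If some test at $\delta$ uses only these functionals, choose one such test and apply Lemma 5.2. Otherwise apply that lemma to a test with zero functionals.

The resulting space $Y$ fails (C), as noted above. By Theorem 3.2, it remains to show that every countably closed subspace $E\subset Y^*$ is closed.

Suppose not, and take $\xi$ from Lemma 3.1. For each $\beta<\omega_1$, choose $e_\beta\in E$ agreeing with $\xi$ on $G_\beta$, and put $\zeta_\beta=\xi-e_\beta$. By Lemma 5.1, there is $\gamma_\beta>\beta$ with
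$$\zeta_\beta(g)=\zeta_\beta(g1_{(\beta,\gamma_\beta]})\qquad(g\in Y),$$
and $\zeta_\beta$ satisfies (5.3) for some $c^\beta$. Since $\ell_1$ is separable, there is a nonnegative $c^*\in\ell_1$ such that each neighbourhood of $c^*$ contains $c^\beta$ for uncountably many $\beta$.

Consider the limit ordinals $\delta$ satisfying both of the following:

- $\gamma_\beta<\delta$ for all $\beta<\delta$;
- for each $j$, the set $\{\beta<\delta:\|c^\beta-c^*\|_1<2^{-j}\}$ is cofinal in $\delta$.

They form a closed unbounded set. Choose such a $\delta$ for which $\phi_\delta(\beta,\gamma)=\zeta_\beta(u_\gamma)$ for all $\beta,\gamma<\delta$.

Take $\beta_j\uparrow\delta$ with $\beta_{j+1}\ge\gamma_{\beta_j}$ and $\|c^{\beta_j}-c^*\|_1<2^{-j}$. The restrictions of the $\zeta_{\beta_j}$ to $G_{<\delta}$ form a test, with intervals $(\beta_j,\beta_{j+1}]$ and with
$$c=c^*+\sum_j|c^{\beta_j}-c^*|,$$
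the absolute value being taken coordinatewise. Hence at stage $\delta$ we applied Lemma 5.2 to some test whose functionals are restrictions of functionals $\zeta_{\alpha_j}$ with $\alpha_j<\delta$. Let $I_j$ be its intervals.

By Lemma 3.1(b), some $g\in Y$ satisfies $\zeta_\beta(g)=1$ for all $\beta<\delta$. Write $g1_{[0,\delta]}=u_\delta a$ as in (5.2). Since $\gamma_{\alpha_j}<\delta$, we may truncate $g$ to an element of $\overline{G_{<\delta}}$ and use the first requirement of a test. This gives
$$1=\zeta_{\alpha_j}(g)=\zeta_{\alpha_j}(g1_{I_j})=\zeta_{\alpha_j}(u_\delta a1_{I_j})\qquad(j\ge1),$$
contrary to Lemma 5.2. ∎

**Remark 5.1.** As in [1], say that $Y$ has $(\mathcal E')$ if every sequentially closed, bounded convex subset of $Y^*$ is closed. Say that it has $(\mathcal D')$ if every sequentially closed linear subspace of $Y^*$ is closed. Then $(\mathcal E')$ implies both (C) and $(\mathcal D')$, and $(\mathcal D')$ implies (L).

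Under PFA, [15, Theorem 1] shows that (C) is equivalent to $(\mathcal E')$, and also to sequentiality of $B^*$. By Theorem 4.1, $(\mathcal D')$ and (L) belong to the same list.

In contrast, the space of Theorem 5.1 has $(\mathcal D')$. By Lemma 5.1, each countable subset of its dual lies in the dual of a separable complemented subspace $\overline{G_\gamma}$. There, sequentially closed subspaces are closed by the Krein–Šmulian theorem. So sequentially closed subspaces of $Y^*$ are countably closed, and hence closed. Thus the implication $(\mathcal D')\Rightarrow(\mathcal E')$ also holds under PFA and fails under $\diamondsuit$.
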